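# Magic Sets for Sticky Datalog±: Undecidability, Expressive Power, and Tractable Goal-Directed Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Milani sought a class of Datalog± programs that contains the weakly-sticky programs, has tractable query answering (QA), and is closed under magic-set rewriting. They proposed the jointly-weakly-sticky (JWS) programs, but their rewriting loses answers. We prove that for the answer-preserving rewriting, with the default left-to-right passing of bindings, no such class exists, even if QA only has to be decidable. One rewriting pass over a fixed sticky program makes QA undecidable, and so do two passes over four inclusion dependencies. We then find the exact boundary. For any class that admits copy rules on fresh predicates, QA is decidable after any number of passes iff it is decidable after two, iff linear Datalog queries are decidable over the class. The optimization can nevertheless be carried out. For JWS programs and any strategy for passing bindings, including bindings to nulls, we answer the given query on the rewritten program in polynomial time in the data, deriving only abstractions of atoms that magic sets would derive. If bindings come only from finite positions, an extension of JWS is tractable and closed. All rules have a single head atom, and there are no constraints.

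## 1. Introduction

In ontology-based data access, a database is queried through rules that may invent new values, called nulls. Applying the rules exhaustively produces the *chase*, which may be infinite. The Datalog± classes restrict the rules so that QA remains decidable. *Sticky* and *weakly-sticky* (WS) programs [8] do this by limiting which joined values a rule may discard.

Decidability alone does not give a usable algorithm, since most of the chase is irrelevant to a given query. The standard remedy in Datalog is the *magic-set rewriting* [5]. It adds predicates that record which subqueries a top-down evaluation would demand, and it lets a rule fire only on demand. Bertossi and Milani [7] observed that the rewriting can take a program out of WS. They therefore looked for a class that

1. contains WS,
2. has tractable QA, and
3. is closed under the rewriting.

Their candidate was JWS. The following example shows what goes wrong.

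**Example 1.1.** Consider the database {R(a,b)}, the query ∃u∃v K(a,u,v), and the sticky program

R(x,y) → ∃z R(y,z),  R(x,y), K(y,w,w) → K(x,y,w).

The query calls K with its first argument bound. The rewriting records such calls in a unary predicate mg_K, defined by mg_K(a) and

mg_K(x), R(x,y) → mg_K(y).

This rule joins on x and then discards it. It walks along the whole infinite chain of nulls, which is the behavior stickiness is meant to exclude. ■

We show that no enlargement of the class can absorb such rules, and we show how to optimize without one. Our results are as follows.

**(A) No closed class exists.** With the default strategy for passing bindings, or any greedy one, a single pass over a fixed sticky program gives a program with undecidable QA. With the default strategy, so do two passes over four inclusion dependencies (Theorem 1). Thus, for the default strategy, no decidable class containing the inclusion dependencies is closed under rewriting for conjunctive queries.

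**(B) The exact boundary.** For a class that admits copy rules on fresh predicates, QA after two default passes, QA after arbitrarily many passes, and answering linear Datalog queries are either all decidable or all undecidable (Theorem 2). Such a class, if decidable, survives zero, one, or all default passes. Each case occurs (Corollary 2).

**(C) A closed class for finite bindings.** If bindings are taken only from finite positions, an extension of JWS meets all three requirements (Theorems 3 and 4). Allowing a single unary magic predicate to take bindings from infinite positions already destroys decidability (Proposition 3).

**(D) Goal-directed evaluation for every strategy.** For JWS programs, a finite *wildcard chase* of the rewritten program answers the original query in polynomial time in the data. It derives only abstractions of atoms in the ordinary chase of that program (Theorem 4).

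The closure theorem of [7] concerns a rewriting that is incomplete when nulls are passed as bindings (Example 3.1). We therefore prove that the rewriting used here preserves answers, and we do not rely on the QA results of [7].

Magic sets were extended to existential rules by Alviano et al. [3], who apply them to Shy programs. Shy rules cannot join two atoms on a null, whereas sticky rules and conjunctive queries can. The goal-driven methods of [6, 15] target programs whose chase terminates. It is known that magic sets can introduce recursion [4]. Result (B) determines how much. The wildcard chase draws on the freezing of nulls in [11, 7] and on depth abstraction in logic programming [14]. The class in (C) adapts the head-ground rules used in dyadic programs [9].

Section 2 reviews the background, and Section 3 defines the rewriting. Section 4 proves (A) and (B). Sections 5 and 6 give the closed class and the algorithm.

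## 2. Preliminaries and Background

### 2.1 Programs and the Chase

A *rule* has the form

σ: B₁, …, Bₙ → ∃z̄ H,

where n ≥ 0 and the atoms contain variables and constants. The variables of H outside z̄ form the *frontier* x̄ and must occur in the body. A *join variable* occurs at least twice in the body. A *program* is a finite set of rules. Its head predicates are *intensional*, and all others are *extensional*. A *database* is a finite set of atoms over constants, and may use any predicate.

An *inclusion dependency* (ID) has one body atom, no constants, and no variable repeated within an atom. A rule is *guarded* if one body atom contains all body variables. A program is *rectified* if no variable occurs twice in a single body atom.

We use the Skolem chase [12]. Each head ∃z̄ H and each z in z̄ determine a function symbol f_{H,z}. Heads that are equal up to renaming share their symbols. For an assignment θ, the atom Hθ is obtained by replacing x̄ with θ(x̄) and each z with the *null* f_{H,z}(θ(x̄)). Constants have depth 0, and each function symbol adds 1.

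The chase ch(P,D) is the least superset of D that contains Hθ whenever it contains the body of a rule under θ. It maps homomorphically into every model of P ∪ D, by interpreting the symbols f_{H,z} as choices of witnesses. It also has the following *birth property*: if f_{H,z}(s̄) is an argument of one of its atoms, then it contains the instance of H with frontier s̄.

Every atom of the chase has a *proof tree*. Its leaves are in D, and each other node is an atom Hθ whose children are the body atoms of the rule under θ.

A *query* is a union of conjunctive queries (CQs). Its *answers* are the tuples of constants given by matches in the chase.

### 2.2 Program Classes

The *marking procedure* [8] first marks each body variable that is missing from its rule's head. Call a predicate position *safe* if no marked variable occurs there in any body. The procedure then repeatedly marks each body variable that occurs in its head at an unsafe position. Thus an unmarked variable occurs in the head, and only at safe head positions. A program is *sticky* if no join variable is marked.

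Finite positions are defined as in [10, 7]. Rename the rules apart, and let Body(x) and Head(x) be the sets of body and head positions of a variable x. For an ∃-variable z, let T_z be the least set containing Head(z) such that

Body(x) ⊆ T_z implies Head(x) ⊆ T_z, for every body variable x.

Draw an edge z → z′ if the rule of z′ has a frontier variable x with Body(x) ⊆ T_z. (Allowing all body variables, as in [7], can only give fewer finite positions.) An ∃-variable is *infinite* if it is reachable from a cycle. A position is *finite* if it lies in no T_z with z infinite. A body variable is *finite* if it occurs at a finite body position.

A program is *JWS* if each join variable is finite or unmarked. The class WS is defined in the same way from a smaller set of positions, those of finite rank, which includes all extensional positions. Hence Sticky ⊆ WS ⊆ JWS [7].

We need two standard facts.

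**Lemma 1.** Let d be the number of ∃-variables of P.

(a) Every term at a finite position in ch(P,D) has depth at most d.

(b) Take a path from a node of a proof tree to an ancestor, and run the marking on a set of rules that includes all rules used on the path. If an unmarked variable takes a null t at the lowest node, then t occurs at a safe position in every atom on the path.

*Proof:* (a) By induction on the chase, a null created for z occurs only at positions of T_z. If it is an argument of a null created for z′, the frontier variable carrying it gives an edge z → z′. So a term of depth n at position p gives a path with n nodes, ending in some z with p ∈ T_z. If n > d, the path contains a cycle.

(b) The variable occurs in the head at a safe position. Since t is not a constant, the rule at the parent has a variable at that position, and this variable is unmarked. Repeat the argument. ■

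## 3. Magic-Set Rewriting and Demand

An *adornment* α of a predicate R declares each position bound (b) or free (f). For A = R(t̄), the *magic atom* A^α has a fresh predicate mg_R^α and keeps the arguments of A at bound positions.

The rewriting MagicD⁺ of [7] replaces each intensional predicate by separate adorned copies. It omits any rule that would have an ∃-variable at a bound position. Together these choices lose answers.

**Example 3.1.** Take the database {A(a)} and the sticky program

A(x) → ∃z R(x,z),  R(x,y), R(x′,y) → S(x,y,x′).

The query ∃y∃x′ S(a,y,x′) is true. MagicD⁺ turns the second body into R^{bf}(x,y), R^{fb}(x′,y). The existential rule is omitted for R^{fb}, and the database has no R-facts to load. So R^{fb} is empty and the rewritten query is false. ■

We keep the original predicates instead, as in [2], so that a null created for one call is visible to all others.

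For a query Q with disjuncts Q_j, let P_Q be P together with the rules Q_j → ans_j(v̄_j). Here ans_j is fresh and v̄_j lists all variables of Q_j.

**Definition 1.** A *sideways information passing strategy* (sips) assigns the following to each rule of P_Q, with head H, and each adornment α of H:

- a strict partial order ≺ on the body atoms, where E(B) denotes the set of predecessors of B;
- an adornment β for each intensional body atom B, such that every bound position holds a constant or a variable occurring in H^α or E(B).

The sips is *full* if every such position is bound. The *default* sips is full and orders atoms as written. A sips is *greedy* if it is full, its orders are total, and it never selects an atom without bound arguments while a remaining atom has one. ■

**Definition 2.** The rewriting P_m = MS(P,Q) is the least set of rules satisfying the following conditions.

- It contains the *seeds* → mg_{ans_j}^{f…f}.
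- Suppose mg_R^α occurs in it, and a rule B₁,…,Bₙ → ∃z̄ H of P_Q has head predicate R and no ∃-variable at a bound position of α. Then it contains the *modified rule*

  H^α, B₁, …, Bₙ → ∃z̄ H,

  and, for each intensional body atom B, the *magic rule*

  H^α, E(B) → B^β.

The atoms of E(B) keep their written order. The answers are read from the atoms over the predicates ans_j. ■

One application of MS is a *pass*, and each pass uses fresh magic and answer predicates. A class is *closed* if it contains MS(P,Q) for each of its programs P and each CQ Q.

The next proposition extends the classical description of magic sets [5]. Write I = ch(P_Q,D) and J = ch(P_m,D). Let M be the least set that contains the seeds and the atoms of D over magic predicates of P_m, and is closed under the magic rules *with E(B) evaluated in I*.

**Proposition 1.** J = D ∪ M ∪ {A ∈ I : A^α ∈ M for some α}. In particular, the rewriting preserves the answers to Q.

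*Proof:* The inclusion ⊆ follows by induction on J.

For the converse, we first show that A ∈ I and A^α ∈ J imply A ∈ J. We use induction on the height of a proof tree of A. The case A ∈ D is trivial, so let A = Hθ.

If an ∃-variable of H is at a bound position, its null is an argument of A^α ∈ J. The birth property then gives A ∈ J.

Otherwise the modified and magic rules are present. Process the body along ≺. An extensional atom Bθ is in D. For an intensional one, E(B)θ ⊆ J is already known. The magic rule gives B^βθ ∈ J, and the induction hypothesis gives Bθ ∈ J. Finally, the modified rule derives A.

It remains to show M ⊆ J, by induction on M. Suppose H^αθ ∈ J and E(B)θ ⊆ I. Since ≺ is transitive, the same processing applies to E(B) and shows E(B)θ ⊆ J. Hence B^βθ ∈ J. ■

## 4. The Limits of Closure

### 4.1 Simulating Linear Recursion

A *linear Datalog query* over P is a Datalog program with fresh intensional predicates, at most one of them in each body, and a propositional goal. It is evaluated on ch(P,D).

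We use a normal form. A *transition* is a rule

τ: K(x̄), B_τ → K(ȳ),

where K is a fixed fresh n-ary predicate, B_τ is a conjunction without K, and every variable of τ occurs in B_τ. For a nonempty finite set Π of transitions and a tuple ā of constants, Reach(Π,ā) is the set of tuples derived for K from K(ā) and ch(P,D).

Every linear Datalog query reduces to a test b̄ ∈ Reach(Π,ā). First merge the intensional predicates into K, using constants as tags and padding. Put K(ā) into each body that has no intensional atom. A variable missing from B_τ can only take a constant of Π or ā, or a value occurring in a relation that Π mentions. So split τ into finitely many transitions, each of which substitutes such a constant or adds an atom containing the variable.

**Proposition 2.** Let D avoid the fresh predicates below.

(a) Let v̄_τ list the variables of τ, choose ℓ greater than every |v̄_τ|, and let L be fresh of arity n+ℓ. For each τ, add to P the rules

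B_τ → V_τ(v̄_τ),

V_τ(v̄_τ), L(ȳ,w,…,w) → L(x̄,v̄_τ,w,…,w),

with V_τ and w fresh. Rewrite for the query ∃ū L(ā,ū). Use any sips that puts V_τ before L and binds the first n arguments of L. Then the magic predicate of L holds exactly on Reach(Π,ā).

(b) Add to P the *copy rule* Z(ū) → K(ū), with Z fresh. Rewrite with the default sips, first for the Boolean query whose disjuncts are

B_τ, K(ȳ), K(x̄)  (τ ∈ Π),

and then for the query K(ā). Then the second-pass magic predicate of K holds exactly on Reach(Π,ā).

*Proof:* (a) The variable w occurs neither in V_τ nor among the first n head arguments, so it is never bound. Hence the only adornment of L is bⁿf^ℓ. Its magic predicate receives ā from the query, and its other rules are

mg_L(x̄), V_τ(v̄_τ) → mg_L(ȳ).

Apply Proposition 1.

(b) Let P₁ be the result of the first pass, and s_τ the seed for τ. Both K-atoms of each disjunct are fully bound. Write K₁ for their magic predicate.

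The answer predicates of the first pass occur in no body, so the second pass never reaches their rules. The only other rules of P₁ with K or K₁ in the body are

K₁(ū), Z(ū) → K(ū),  s_τ, B_τ, K(ȳ) → K₁(x̄).

The second pass therefore calls K and K₁ only with all arguments bound. Write K₂ and K₁₂ for their respective magic predicates, and s for the new seed. The rules defining these two predicates are exactly

s → K₂(ā),  K₂(ū) → K₁₂(ū),  K₁₂(x̄), s_τ, B_τ → K₂(ȳ).

By Proposition 1, the conjunction s_τ, B_τ is evaluated here in ch(P₁,D), where s_τ holds.

Moreover, B_τ has the same matches in ch(P₁,D) as in ch(P,D). Indeed, B_τ is a prefix of a disjunct. So each intensional atom of a match in ch(P,D) has its magic atom in the set M of the first pass, and Proposition 1 applies. Thus K₂ holds exactly on Reach(Π,ā). ■

### 4.2 Undecidability

**Theorem 1.** Each of the following yields a fixed program for which entailment of a fixed ground atom, given a database, is undecidable.

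(a) One pass over a sticky program with five rules, for an atomic query, with the default sips or any greedy sips.

(b) One default pass, for an atomic query, over a program that is WS, guarded and rectified.

(c) Two default passes over four IDs, the first for a CQ and the second for an atomic query.

*Proof:* It is undecidable whether a two-counter machine leads from (s₀,0,0) to (s_f,0,0), where s₀ ≠ s_f [13]. The operations are *inc*, *dec* (blocked at 0), and the test *zero*.

We may assume that each instruction operates on both counters. To arrange this, store each value i as 2i and split each instruction into two steps. Perform its operation twice, while incrementing and then decrementing the other counter.

Let P₀ consist of three IDs:

Gen(u,v,x,y) → ∃z Gen(u,v,y,z),

Gen(u,v,x,y) → Step(u,x,y),

Gen(u,v,x,y) → Step(v,y,x).

The database of a machine contains Gen(inc,dec,0,1) and Step(zero,0,0). It also contains Ins(s,o,p,s′) for each instruction from state s to state s′ with operations o and p.

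The chase produces distinct terms n₀ = 0, n₁ = 1, n₂, …. Its Step-atoms are exactly Step(inc,nᵢ,nᵢ₊₁), Step(dec,nᵢ₊₁,nᵢ) and Step(zero,0,0).

Let Π have the single transition K(s,x,y), B → K(s′,x′,y′), where

B = Ins(s,o,p,s′), Step(o,x,x′), Step(p,y,y′).

With ā = (s₀,0,0), the set Reach(Π,ā) represents the reachable configurations. So it is undecidable whether it contains (s_f,0,0).

(a) Apply Proposition 2(a) to P₀. The two added rules keep all their body variables, and their head predicates do not occur in P₀. Their variables are therefore unmarked. Since P₀ has no join variables, the program is sticky.

In the recursive rule, the V-atom has the bound arguments s, x, y, and the L-atom initially has none. So the default sips and all greedy sips satisfy the hypothesis of the proposition.

(b) Let v̄ list the variables of B, let Z be extensional, and add to P₀ the rule

B, K(s′,x′,y′), Z(v̄) → K(s,x,y).

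The atom Z(v̄) is a guard and puts every variable at a position of finite rank. So the program is guarded and WS, and it is clearly rectified. For the query K(ā), the default sips gives the magic rule

mg_K(s,x,y), B → mg_K(s′,x′,y′).

By Proposition 1, mg_K holds exactly on Reach(Π,ā).

(c) Apply Proposition 2(b) to P₀. The copy rule is an ID. There is one transition, so the first query is a CQ. ■

**Corollary 1.** For the default sips, no class with decidable QA contains the rewritings of all sticky programs. No class with decidable QA that contains all programs made of IDs is closed. ■

The second statement excludes every decidable extension of the linear, guarded, sticky, Shy or warded programs. It uses bindings passed between the atoms of a CQ. The first statement needs only atomic queries.

Part (a) of the theorem exploits a repeated variable, as in Example 1.1. Such repetitions can be removed by rectification [16]. Parts (b) and (c) show that starting from rectified programs does not restore closure.

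Very little passing of nulls is needed.

**Proposition 3.** There are a sticky program, an atomic query and a sips for which the rewritten program has undecidable QA, although one of its magic predicates is unary and all the others are nullary.

*Proof:* We name configurations by single terms. Add to P₀ the join-free rule

Ins(s,o,p,s′), Step(o₁,x,x₁), Step(o₂,y,y₁) → ∃z Conf(s,x,y,z).

Add Conf(s₀,0,0,c₀) and Conf(s_f,0,0,c_f) to the database. Each name determines its configuration, and every configuration whose state has an instruction has a name.

Use the transition

K(z), Conf(s,x,y,z), B, Conf(s′,x′,y′,z′) → K(z′).

Then c_f is reachable from c₀ iff the machine reaches (s_f,0,0). Apply Proposition 2(a), with a sips that binds the first argument of L and nothing else. The program is sticky for the same reason as in Theorem 1(a). ■

### 4.3 The Exact Boundary

We now allow passes for arbitrary queries. A rewritten program is presented by the original program and the queries and sips used. We need the following result of [1]. Call a Datalog program *piecewise linear* if each rule has at most one body atom that is mutually recursive with its head. Every such program can be effectively transformed into an equivalent linear one.

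**Theorem 2.** Let C be a class of programs that is preserved by adding a copy rule on two fresh predicates. The following are equivalent.

(i) Linear Datalog queries are decidable over C.

(ii) QA is decidable after any finite number of passes over programs of C, with any sips.

(iii) QA is decidable after two default passes over programs of C.

Suppose C is also preserved by adding sets of Datalog rules that have fresh head predicates and keep all body variables in their heads. Then one default pass may replace the two in (iii).

*Proof:* Clearly (ii) implies (iii). Proposition 2(b) shows that (iii) implies (i), and Proposition 2(a) gives the one-pass version.

For (i) ⇒ (ii), we reduce a piecewise linear query over P_m to one over P. For each fact R(t̄) of D, add a copy R⁰(t̄) over a fresh predicate. Remove the facts over the magic and answer predicates of this pass. Extend the query by the following rules.

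1. The rules Q_j → ans_j(v̄_j), the seeds and the magic rules.
2. The rule R⁰(ū) → R(ū), for each magic or answer predicate R.
3. For each non-magic predicate R, the rule R⁰(ū) → R^J(ū) with R^J fresh, and the rules R(ū), R(ū)^α → R^J(ū) for each mg_R^α occurring in P_m.

In the rules of the given query, replace each non-magic input predicate R by R^J.

By Proposition 1, the added rules define the relations of J. Among them only the magic rules can be recursive, and each has just one magic body atom. So the new query is piecewise linear.

A union of CQs is piecewise linear. Undo the passes one at a time in this way, and then apply [1]. ■

Theorem 5 below supplies the upper bound in the middle case of the next corollary.

**Corollary 2.** Let C be as in the first sentence of Theorem 2, with decidable QA. The number of default passes for which QA remains decidable is 0, 1, or unbounded. It is

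- 0 for Sticky, WS and JWS;
- 1 for IDs and for rectified sticky programs;
- unbounded for the programs whose Skolem chase is finite on every database.

*Proof:* The three possibilities follow from Theorem 2. Theorem 1(a) gives the first case. Theorems 1(c) and 5 give the second, since IDs are rectified and sticky. In the third case, condition (i) holds because the chase can be computed. ■

## 5. A Class Closed under Finite Bindings

Proposition 3 suggests forbidding bindings from infinite positions. Call a sips *finite* if each variable at a bound position of B occurs in H^α or at a finite position of an atom of E(B).

Even then, magic rules discard variables, and the marking spreads from them to the original rules. We therefore stop the marking at rules whose heads carry only finite values.

**Definition 3.** A rule of P is a *checkpoint* if it has no ∃-variables and all its head variables are finite. Run the marking procedure on the other rules alone. The program is *JWS with checkpoints* (CJWS) if, in those rules, every join variable is unmarked or finite in P. ■

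Membership can be tested in polynomial time. Removing rules can only remove marks, so JWS ⊆ CJWS.

**Theorem 3.** If P is CJWS and the sips is finite, then MS(P,Q) is CJWS for every query Q.

*Proof:* The rules for ans_j keep all their variables, and ans_j occurs in no body. They introduce no marks and do not affect the finiteness of other positions. So P_Q is CJWS.

We next compare finite positions. Let z̃ be the copy, in a modified rule, of an ∃-variable z of P_Q. A modified rule only adds body occurrences of existing variables, and magic rules have magic heads. Hence T_z̃ is contained in T_z together with the magic positions. Every edge between copies therefore projects to an edge between the originals. So if z̃ is infinite, then z is infinite.

In that case T_z̃ ⊆ T_z. Indeed, every head variable of a magic rule occurs in its body at a magic position or at a finite position of P_Q, and neither belongs to T_z. It follows that all magic positions are finite in P_m, and that finite positions of P_Q remain finite.

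Consequently the seeds, the magic rules and the modified copies of checkpoints are all checkpoints. Each remaining rule is a modified copy of a non-checkpoint rule σ, with the same variables and the same head. By induction on the marking, a variable marked in the copy is marked in σ.

A join variable of the copy either occurs in H^α, and is finite, or is a join variable of σ. In the latter case it is finite or unmarked. ■

## 6. Goal-Directed Query Answering

We now drop all restrictions on the sips. By Theorem 1, we cannot hope to decide which subqueries are demanded. We can still compute enough of them to answer the original query.

### 6.1 The Wildcard Chase

Let ∗ be a new term of depth 0. It stands for an unspecified value and may occur inside Skolem terms. An assignment is *admissible* for a conjunction if it sends no repeated variable to ∗. A term such as f(∗) may be joined.

**Definition 4.** Fix h ≥ 0. A *version* of Hθ is obtained by sending each ∃-variable z either to ∗ or to f_{H,z}(θ(x̄)). The second choice is allowed only if that term has depth at most h.

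The *wildcard chase* W_h(P,D) is the least superset of D that contains all versions of Hθ whenever an admissible θ maps the body of a rule into it. ■

Suppose there are d function symbols, of arity at most r. The number Nᵢ of terms of depth at most i satisfies Nᵢ₊₁ ≤ N₀ + d·Nᵢ^r. So for fixed P and h, the wildcard chase is computable in time polynomial in |D|.

**Lemma 2 (soundness).** For every P, D and h, there is a map γ, fixing constants, with the following property. Each atom R(t̄) of W_h(P,D) has a *realization* R(s̄) in ch(P,D), with sᵢ = γ(tᵢ) whenever tᵢ ≠ ∗.

Consequently, each admissible match of a conjunction in W_h(P,D) gives a match in ch(P,D) that agrees with it on the variables sent to constants.

*Proof:* We define γ along the construction of W_h. Let θ be an admissible match of a conjunction, and choose realizations of the matched atoms. Put θ′(x) = γ(θ(x)) if θ(x) ≠ ∗. Otherwise x occurs only once, and we read θ′(x) from the realization of its atom. Then θ′ is a match in the chase.

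Suppose the conjunction is the body of a rule with head H. If the rule has no ∃-variables, Hθ′ realizes Hθ. Otherwise, the first time the pair (H, θ(x̄)) arises, record Hθ′ and set

γ(f_{H,z}(θ(x̄))) = f_{H,z}(θ′(x̄))

for every z. The recorded atom realizes all versions produced by this pair, then or later. ■

### 6.2 Lifting Proofs to the Rewritten Program

Let W = W_h(P_m,D) and I = ch(P_Q,D). Fix d ≤ h, and call a term *shallow* if its depth is at most d. For a set X of at most h−d non-shallow terms, define

- π(t) = t, if t is shallow;
- π(f(s̄)) = f(π(s̄)), if f(s̄) ∈ X;
- π(t) = ∗, otherwise.

A term is *visible* if π(t) ≠ ∗. Each branch of π(t) passes through distinct members of X and then reaches a shallow term or ∗. So π(t) has depth at most h. In particular, π(Hθ) is a version of H under π∘θ.

Call an atom A ∈ I *served* if the following holds for every α: if all arguments of A^α are visible and π(A^α) ∈ W, then π(A) ∈ W. Atoms of D are served. For an atom with shallow arguments, being served does not depend on X.

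**Lemma 3 (lifting).**

(a) Let σ have a modified rule for α in P_m. Let E be a ≺-downward-closed set of its body atoms, and let Eθ ⊆ I consist of served atoms. Suppose π(H^αθ) ∈ W. Suppose also that θ gives visible values to the variables of H^α and to the join variables of σ that occur in E.

Then π(Eθ) ⊆ W. Moreover, for each intensional B with E(B) ⊆ E, the atom B^βθ has visible arguments and π(B^βθ) ∈ W.

(b) Consider a proof tree over P_Q, possibly cut off at some nodes. If its leaves are served and all join variables take visible values, then its root is served.

*Proof:* (a) Use induction along ≺. Extensional atoms are in D. For an intensional B, we already have π(E(B)θ) ⊆ W.

Consider a variable that is a join variable or a head variable of the magic rule H^α, E(B) → B^β. It either occurs in H^α, or is a join variable of σ occurring in E. Its value is therefore visible. So π∘θ is admissible, and π(B^βθ) ∈ W has no argument ∗. If B ∈ E, then π(Bθ) ∈ W because Bθ is served.

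(b) Use induction on the tree. Let A = Hθ be a node whose children are served. Suppose A^α has visible arguments and π(A^α) ∈ W.

If an ∃-variable z is at a bound position, then f_{H,z}(π(θ(x̄))) is an argument of an atom of W. So a rule with head H has been applied with frontier π(θ(x̄)). That application added all versions, including π(A).

Otherwise the modified rule is present. Apply (a) to the whole body of the original rule. The join variables of the modified rule have visible values, so it derives π(A). ■

### 6.3 Correctness and Complexity

**Theorem 4.** Let P be CJWS, let Q be a query, and let P_m = MS(P,Q) for any sips. Let d be the number of ∃-variables of P, and k the largest number of variables in a rule of P_Q. Put W = W_{d+k}(P_m,D), where D avoids the fresh predicates.

(a) The answers to Q over P ∪ D are exactly the tuples of constants read from the ans_j-atoms of W.

(b) Every atom of W has a realization in ch(P_m,D). In particular, every subquery or fact over constants in W belongs to ch(P_m,D).

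(c) W is computable in time polynomial in |D| for fixed P and Q, and in doubly exponential time in general.

*Proof:* Part (b) is Lemma 2. Together with Proposition 1, it shows that every tuple read from W is an answer.

For the converse, consider a proof tree whose root rule is a checkpoint or a rule for ans_j. Cut it off at all other nodes derived by checkpoints. Let X contain the non-shallow values of the variables of the root rule, so that |X| ≤ k.

All join values in the cut tree are visible. At the root this holds by the choice of X. At any other inner node the rule is not a checkpoint, so each join variable is finite or unmarked. A finite variable has a shallow value, by Lemma 1(a). A null taken by an unmarked variable occurs in a child of the root, by Lemma 1(b). It is therefore the value of a variable of the root rule.

Atoms derived by checkpoints have shallow arguments, by Lemma 1(a), so whether they are served does not depend on X. Induction on the height of proof trees and Lemma 3(b) now show that all of them are served.

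A further application of Lemma 3(b) shows that each atom ans_j(t̄) of I is served, for the set X of its own root rule. The seed is in W, so π(ans_j(t̄)) ∈ W. Since π fixes constants, this proves (a).

For (c), P_m has at most exponentially many rules. Each has at most one more body atom than its original, and there are no new function symbols. The recurrence for Nᵢ gives both bounds. ■

The combined bound is optimal, since QA for WS is 2EXPTIME-complete [8]. The algorithm is an ordinary fixpoint computation. It needs no homomorphism tests and no resumptions.

Theorem 4 concerns the query used for the rewriting. In the following case, every query over the rewritten program can be answered, including queries about its magic predicates.

**Theorem 5.** Let P be sticky and rectified, and let P_m = MS(P,Q) for a full sips. Let r be the largest arity in P_Q. For every CQ Q′ with q atoms and every D, the admissible matches in W_{3rq}(P_m,D) give exactly the answers to Q′ over P_m ∪ D. Hence QA over P_m is decidable and has polynomial data complexity.

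*Proof:* Soundness is Lemma 2. For completeness, take d = 0 in Section 6.2, and note that P_Q is sticky.

By Proposition 1, each atom of M ends a sequence m₀,…,m_ℓ in which m₀ is a seed or belongs to D. Step i derives mᵢ₊₁ from mᵢ by a magic rule H^α, E(B) → B^β of some rule σ, with E(B)θ ⊆ I.

Call a variable *new* at this step if it is unmarked, occurs in E(B), and does not occur in H^α. Let φᵢ ≤ r count the positions that are safe and free in the adornment of mᵢ.

Each unmarked variable of σ outside H^α occupies a safe free head position. So there are at most φᵢ such variables. Suppose σ ∈ P. By fullness and rectification, the safe free positions of B hold pairwise distinct variables of this kind, none of them new. Hence

(number of new variables at step i) + φᵢ₊₁ ≤ φᵢ.

A rule for ans_j can be used only at step 0, which has at most r new variables. The whole sequence therefore has at most 2r new variables.

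Now fix a match of Q′ in J. By Proposition 1, each matched atom outside D is in M or has a magic atom in M. Choose a sequence as above for each of them. Let X contain the nulls taken by new variables in these sequences, and the nulls among the arguments of the matched atoms. Then |X| ≤ 3rq.

We claim that each mᵢ has visible arguments and π(mᵢ) ∈ W. This is clear for m₀. At step i, every unmarked variable in H^α or E(B) has a visible value, by induction or because it is new. This covers the join variables of σ occurring in E(B).

In a proof tree of an atom of E(B)θ, each joined null occurs at a safe position of that atom, by Lemma 1(b). It is thus the value of an unmarked variable of E(B), and is visible. By Lemma 3(b), the atoms of E(B)θ are served. Lemma 3(a) now gives the claim for mᵢ₊₁.

Finally, let A be a matched non-magic atom outside D. Every joined null in a proof tree of A occurs in A and is visible. So A is served, and the claim gives π(A) ∈ W. Composing the match with π therefore yields an admissible match in W with the same answer. ■

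## 7. Conclusions and Future Research

For the answer-preserving rewriting with the default sips, the three requirements of [7] are incompatible. Iterated magic sets amount to linear recursion over the chase, and linear recursion over an infinite chain of nulls is undecidable.

Two ways forward remain. With bindings from finite positions only, CJWS meets all three requirements. With arbitrary bindings, the wildcard chase answers the original query over any CJWS program in polynomial time in the data, although QA over the rewritten program may be undecidable.

We leave the following questions open.

1. Theorem 1 covers the default order and, in part (a), all greedy orders. Does some other policy for ordering atoms, such as evaluating recursive atoms first, admit a decidable closed class containing WS while passing all available bindings?
2. Does Theorem 4 have an analogue for guarded programs, where a proof may discard unboundedly many joined nulls?
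3. Can the wildcard chase accommodate equality constraints, for example through the techniques of [6, 15]?
4. We have not implemented the algorithm. How much does passing nulls gain over finite bindings in practice?
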